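\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\def\rr{\mathbb R}
\def\nn{\mathbb N}
\def\xin{X^{\mathrm{in}}}
\def\nuopt{\nu_{\rm opt}}
\def\kopt{k_{\rm opt}}
\def\klyap{\mathbf{K}^{\rm lyap}}
\def\kquad{\mathbf{K}^{\rm quad}}
\def\kconv{\mathbf{K}^{\rm conv}}
\def\sol{\mathcal V}
\def\norm#1{\|#1\|}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Sharp Stopping Ranks for Quadratic Maximization over the\\ Reachable Values of Stable Affine Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quadratic function can be maximized over the reachable values of a stable discrete-time affine system by solving one quadratic program per time step, up to a stopping rank. Adj\'e obtained such a rank from a solution of the discrete Lyapunov equation. We construct stopping ranks from the spectrum, bound them by a closed formula and prove matching lower bounds. Let $d$ be the dimension and let $\rho<1$ bound the spectral radius. If the objective is convex, and either it is homogeneous or the initial set is symmetric, the worst-case rank of the maximizer is $d\frac{1+\rho}{1-\rho}\,(1+O(d^{-2/3}))$, uniformly in $\rho$. For general quadratic objectives whose optimal value is at least a fixed fraction of their amplitude, it is $\frac{d^2}{2}\frac{1+\rho^2}{1-\rho^2}\,(1+O(d^{-1}))$. On this second class the Lyapunov rank is unbounded, even when the system is fixed and the Lyapunov matrix is optimal.
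\end{abstract}

\section{Introduction}
This paper concerns the largest value of a quadratic function along the trajectories of a stable discrete-time affine system that start in a polytope. The question arises in safety verification and in the study of transient peaks~\cite{PSS}. Each time step $k$ gives a quadratic program with optimal value $\nu_k$. An exact method therefore needs a \emph{stopping rank}, that is, an integer from which on no $\nu_k$ can improve on a value already found.

The system matrix is only assumed to be stable. The objective function may be convex, concave, linear or indefinite. In general we suppose, as in~\cite{Adje}, that some $\nu_k$ is positive. For the convex problems of Corollary~\ref{cor:convex} this hypothesis is not needed.

Adj\'e constructed a stopping rank for diagonalizable matrices in~\cite{AdjeDiag}, and for all stable matrices in the main theorem of~\cite{Adje}. The construction majorizes $\nu_k$ by an increasing function of a geometric sequence, and it was later extended to general sequences and to nonlinear systems~\cite{AdjeSeq,AdjeKL}. The rank of~\cite{Adje} depends on a Lyapunov matrix, and the best choice of that matrix is a nonconvex semidefinite program. Ahmadi and G\"unl\"uk~\cite[Th.~2.7]{AG} also use a Lyapunov matrix, for the dual question of the finite determination of maximal admissible sets~\cite{GT}. These results do not tell how late the maximum can occur for a given dimension and spectral radius.

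Two works are closest to ours. Ossareh and Kolmanovsky~\cite[Th.~1]{OK} showed that an identity $A^n=\sum_{j<n}c_jA^j$ with small coefficients gives a stopping rank for linear constraints. We take this idea from them. They use the Cayley--Hamilton remainder, and remark that other identities might do better. Szehr, Reeb and Wolf~\cite{SRW}, following Nikolski~\cite{Nik}, bound the powers of a power-bounded matrix by interpolating $z^n$ in the Wiener algebra with the help of a Blaschke product. Our upper bounds use this framework. Related energy estimates are due to Erd\'elyi~\cite[Th.~3.1]{Erd} for exponential sums, and to Li and Zhou~\cite[App.~C]{LZ}, whose argument places at least half of the energy of a recurrent sequence before the rank $2d\frac{1+\rho}{1-\rho}$. For a single repeated eigenvalue, our question is a discrete form of the localization problem of Mhaskar and Saff~\cite{MS}. In that case the rank $d\frac{1+\rho}{1-\rho}$ and the scale $d^{1/3}$ are known from the Taylor coefficients of the powers of a Blaschke factor~\cite{SZ}.

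Our main contribution is to determine the worst-case rank of the maximizer to first order (Theorem~\ref{th:worst}). It is linear in the dimension for the convex problems described in the abstract, and quadratic in general. It is achieved by two stopping ranks that use no Lyapunov matrix (Theorem~\ref{th:rank}). They can be computed by linear programming or bounded by a closed formula (Theorem~\ref{th:formula}). They can be smaller than the ranks of~\cite{Adje} and~\cite{OK} by an arbitrarily large factor. They do not beat the Lyapunov rank on every instance, and an algorithm may use whichever rank is smaller.

Section~\ref{sec:back} states the problem and recalls the theorem of~\cite{Adje}. Section~\ref{sec:key} constructs the new ranks and bounds them. Section~\ref{sec:sharp} proves that the bounds are sharp. Section~\ref{sec:comp} compares them with the earlier ranks, Section~\ref{sec:ex} gives numerical values and Section~\ref{sec:concl} concludes. One technical lemma is proved in the Appendix.

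\section{Background}\label{sec:back}
\subsection{Problem Formulation}
Let $A$ be a real $d\times d$ matrix with spectral radius $\rho(A)<1$, and let $\xin\subset\rr^d$ be a nonempty polytope. Moving the origin to the equilibrium turns $x_{k+1}=Ax_k+b$ into a linear system, so we take $b=0$. For a symmetric matrix $Q$ and a vector $q$, we put $f(y)=y^\intercal Qy+q^\intercal y$ and
\[
\nu_k=\max_{x\in\xin}f(A^kx),\qquad \nuopt=\sup_{k\in\nn}\nu_k,\qquad M=\sup_{k\in\nn}\max_{x\in\xin}|f(A^kx)| .
\]
We call $M$ the \emph{amplitude} of the instance. Since $\nu_k\to0$, the supremum $\nuopt$ is attained as soon as it is positive. We then write $\kopt$ for the smallest rank that attains it.

\subsection{Previous Results from the Lyapunov Approach}
Call $(P,t)$ \emph{admissible} if $P\succ0$, $P-A^\intercal PA\succ0$, $t\ge0$ and $tP\succeq Q$. Let $\norm{x}_P=\sqrt{x^*Px}$. The induced matrix norm satisfies $\rho(A)\le\norm A_P<1$. With $\mu(P)=\max_{x\in\xin}\norm x_P^2$, define, when $\nu_k>0$,
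\[
H_{P,t}(r)=t\mu(P)\,r^2+\sqrt{\mu(P)\,q^\intercal P^{-1}q}\;r,\qquad
\klyap(k,P,t)=\min\{j\in\nn:H_{P,t}(\norm A_P^j)<\nu_k\}.
\]
\begin{theorem}[Adj\'e, {\cite[Th.~3]{Adje}}]\label{th:old}
Let $\rho(A)>0$, let $\nu_k>0$ and let $(P,t)$ be admissible. Then $\klyap(k,P,t)\ge k+1$, and $\nu_j<\nu_k$ for every $j\ge\klyap(k,P,t)$. Moreover, $0<\nu_j\le\nu_k$ implies $\klyap(k,P,t)\le\klyap(j,P,t)$.
\end{theorem}
Any rank with these properties can be used in Algorithm~1 of~\cite{Adje}.

\subsection{Running Example}
We keep the nondiagonalizable example of~\cite{Adje}:
\[
A_\gamma=\gamma\begin{pmatrix}1&1\\0&1\end{pmatrix},\quad 0<\gamma<1,\qquad \xin=[-1,1]^2,\qquad f(y)=y_1^2 .
\]
Here $\nu_k=\gamma^{2k}(1+k)^2$, and the minimal polynomial of $A_\gamma$ is $(z-\gamma)^2$.

\subsection{On the Supremum of Recurrent Sequences}
A polynomial $p$ is called \emph{stable} if it is real and monic, has degree $m\ge1$, and has all its roots in the open unit disc. Let $\sol_p$ be the $m$-dimensional space of real sequences that satisfy the recurrence with characteristic polynomial $p$. A \emph{relation of length $n$} is a vector $c\in\rr^n$ such that $p$ divides $z^n-\sum_{j<n}c_jz^j$. Equivalently, $u_n=\sum_{j<n}c_ju_j$ for all $u\in\sol_p$. For $0<\theta\le1$ we define
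\[
\Gamma_p(n)=\min\{\norm c_1: c\text{ is a relation of length }n\},\qquad N_p(\theta)=\min\{n:\Gamma_p(n)<\theta\},
\]
with $\Gamma_p(n)=+\infty$ for $n<m$. Each $\Gamma_p(n)$ is the value of a linear program. The integer $N_p(\theta)$ is finite because the remainder of $z^n$ modulo $p$ tends to $0$.

\begin{lemma}\label{lem:prop}
Let $c\in\rr^n$ with $\norm c_1\le1$. Let $v$ be a nonnegative sequence such that $v_{n+i}\le\sum_{j<n}|c_j|v_{i+j}$ for all $i\in\nn$. Then $v_k\le\norm c_1\max_{j<n}v_j$ for all $k\ge n$.
\end{lemma}
\begin{proof}
Use induction on $k$. All the terms before $v_k$ are at most $\max_{j<n}v_j$, and the hypothesis with $i=k-n$ gives the claim.
\end{proof}

For a function $\phi$ on the unit circle, $\norm\phi_W$ denotes the sum of the moduli of its Fourier coefficients.

\begin{proposition}\label{prop:dual}
Let $p$ be stable of degree $m$, and let $0<\theta\le1$.
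\begin{enumerate}
\item For $n\ge m$, $\Gamma_p(n)=\max\{|u_n|:u\in\sol_p,\ |u_j|\le1\text{ for all }j<n\}$.
\item $N_p(\theta)-1$ is the largest $k$ such that $|u_k|\ge\theta\norm u_\infty$ for some nonzero $u\in\sol_p$.
\item Let $\phi$ be analytic on the closed unit disc, with $\norm\phi_W<1$. If $z^n-\phi$ vanishes at the roots of $p$, with multiplicities, then $\Gamma_p(n)\le\norm\phi_W$.
\end{enumerate}
\end{proposition}
\begin{proof}
({\itshape1}) The first $n$ terms embed $\sol_p$ in $(\rr^n,\norm\cdot_\infty)$. The relations of length $n$ are the extensions to $\rr^n$ of the functional $u\mapsto u_n$. The Hahn--Banach theorem gives the formula.

({\itshape2}) By Lemma~\ref{lem:prop}, no $k\ge N_p(\theta)$ has the stated property. Let $n=N_p(\theta)-1$. There is a nonzero $u\in\sol_p$ with $|u_n|\ge\theta|u_j|$ for all $j<n$. This follows from ({\itshape1}) if $n\ge m$, and from a choice of initial values if $n<m$. If $\norm u_\infty$ is attained before $n$, then $n$ has the property. Otherwise it is attained at some $k\ge n$. This $k$ has the property, and so $k=n$.

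({\itshape3}) Write $\phi=\sum_j\phi_jz^j$. Each $u\in\sol_p$ is a linear combination of the sequences $k\mapsto\partial_z^rz^k|_{z=\lambda}$, where $\lambda$ is a root of $p$ of multiplicity greater than $r$. Hence $u_{n+i}=\sum_j\phi_ju_{i+j}$ for all $i$, and $\sup_{k\ge n}|u_k|\le\norm\phi_W\norm u_\infty$. So every nonzero $u$ attains its norm before the rank $n$. This forces $n\ge m$, and ({\itshape1}) applies.
\end{proof}

\begin{example}\label{ex:rel}
For $n\ge2$, the polynomial $z^n-\frac{n\gamma}{n-1}z^{n-1}+\frac{\gamma^n}{n-1}$ has a double root at $\gamma$. So for $p=(z-\gamma)^2$ we have $N_p(1)\le n$ whenever $n(1-\gamma)>1+\gamma^n$. In particular $N_p(1)\le\lceil2/(1-\gamma)\rceil$.
\end{example}

\section{A Spectral Formula for the Stopping Rank}\label{sec:key}
\subsection{Two Spectral Ranks}
Let $\chi$ be the minimal polynomial of $A$, and let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $A$. The real polynomials of degree at most two that vanish at $0$ form a space $\mathcal Q$ of dimension $d(d+3)/2$. Let $\psi$ be the minimal polynomial of the operator $T:g\mapsto g\circ A$ on $\mathcal Q$. Triangularizing $A$ shows that the eigenvalues of $T$ are the $\lambda_i$ and the $\lambda_i\lambda_j$ with $i\le j$. So $\chi$ and $\psi$ are both stable.

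A \emph{convex majorant} is a convex function $g:\rr^d\to\rr$ with $g\ge f$ and $g(0)=0$. One can take $g=f$ if $Q\succeq0$, and in general one can replace $Q$ by its positive part. We put
\[
M_g=\sup_{k\in\nn}\max_{x\in\xin}\max\{g(A^kx),g(-A^kx)\}
\]
and, when $\nu_k>0$,
\[
\kquad(k)=N_\psi(\nu_k/M),\qquad \kconv(k,g)=N_\chi(\nu_k/M_g).
\]

\begin{theorem}\label{th:rank}
Let $g$ be a convex majorant, and let $\mathbf K(k)$ stand for $\kquad(k)$ or for $\kconv(k,g)$.
\begin{enumerate}
\item The supremum $M$ is attained at a rank smaller than $N_\psi(1)$, and $M_g$ at a rank smaller than $N_\chi(1)$.
\item If $\nu_k>0$, then $\nu_j<\nu_k$ for all $j\ge\mathbf K(k)$. In particular $\mathbf K(k)>\max\{k,\kopt\}$.
\item If $0<\nu_j\le\nu_k$, then $\mathbf K(k)\le\mathbf K(j)$.
\item The functions $N_\psi$ and $N_\chi$ are optimal for every stable matrix $A$, in the following sense. For each $\theta\in(0,1]$, some instance with matrix $A$ has $\nu_{N_\psi(\theta)-1}\ge\theta M>0$. Some instance with matrix $A$, a linear objective $f$ and $\xin=-\xin$ has $\nu_{N_\chi(\theta)-1}\ge\theta M_f>0$.
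\end{enumerate}
\end{theorem}
\begin{proof}
For $\kquad$, let $p=\psi$ and $v_k=\max_{x\in\xin}|f(A^kx)|$. For $\kconv$, let $p=\chi$ and $v_k=\max_{x\in\xin}\max_\pm g(\pm A^kx)$. In both cases $v_k\ge\max\{\nu_k,0\}$.

Every relation $c$ of length $n$ with $\norm c_1\le1$ satisfies the hypothesis of Lemma~\ref{lem:prop}. In the first case this holds because $(f(A^kx))_k\in\sol_\psi$. In the second case, $\pm A^{n+i}x$ is a convex combination of the points $\pm\operatorname{sgn}(c_j)A^{i+j}x$, with weights $|c_j|$, and of the origin. Thus, for $n=N_p(\theta)$,
\begin{equation}\label{eq:tail}
v_j\le\Gamma_p(n)\max_{i<n}v_i\quad\text{for all }j\ge n,\qquad\text{with }\Gamma_p(n)<\theta .
\end{equation}
Taking $\theta=1$ gives ({\itshape1}), and taking $\theta=\nu_k/\sup_iv_i$ gives ({\itshape2}). Statement ({\itshape3}) holds because $N_p$ is nonincreasing.

({\itshape4}) Let $E=\mathcal Q$ if $p=\psi$, and let $E$ be the space of linear forms if $p=\chi$. Then $p$ is the minimal polynomial of $T$ on $E$. For each monic real divisor $h\ne p$ of $p$, choose $f_h\in E$ with $h(T)f_h\ne0$. Choose $x\in\rr^d$ at which none of these finitely many polynomials vanishes. The ideal
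\[
\{h\in\rr[z]:(h(T)f)(x)=0\text{ for all }f\in E\}
\]
is then generated by $p$. So the functionals $f\mapsto f(A^jx)$, $j<\deg p$, are linearly independent on $E$. It follows that every $u\in\sol_p$ equals $(f(A^kx))_k$ for some $f\in E$. Take $u\neq0$ with $u_{N_p(\theta)-1}\ge\theta\norm u_\infty$, which exists by Proposition~\ref{prop:dual}. Take $\xin=\{x\}$ in the first case, and the segment $[-x,x]$ in the second.
\end{proof}

By the first statement, $M$ and $M_g$ are computed from finitely many time steps. Any upper bound on them also gives a valid stopping rank. For the following problems they are not needed at all.

\begin{corollary}\label{cor:convex}
Let $Q\succeq0$. No positive term is assumed to exist.
\begin{enumerate}
\item If $q=0$, then $\nuopt=\max\{\nu_j:j<N_\chi(1)\}$.
\item If $-\xin\subseteq\sigma\xin$ for some $\sigma\ge1$, then $\nuopt=\max\{\nu_j:j<N_\chi(1/\sigma)\}$. Such a $\sigma$ exists whenever $0$ lies in the relative interior of $\xin$.
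\end{enumerate}
\end{corollary}
\begin{proof}
({\itshape1}) The function $f$ is even, so $v_k=\nu_k$ in~\eqref{eq:tail} when $g=f$.

({\itshape2}) Let $n=N_\chi(1/\sigma)$, and let $c$ be a relation of length $n$ with $\sigma\norm c_1<1$. Let $\mathcal C$ be the convex hull of $\bigcup_{j<n}A^j\xin$. It contains $0$. For $x\in\xin$ we have $c_jA^jx\in\sigma|c_j|\,\mathcal C$, and so $A^nx\in\mathcal C$. Hence $A\mathcal C\subseteq\mathcal C$, and $\mathcal C$ contains all the reachable values. The maximum of the convex function $f$ on $\mathcal C$ is $\max_{j<n}\nu_j$.
\end{proof}

\begin{remark}
Let $Y$ be convex with $-Y\subseteq\sigma Y$. The same argument shows that a trajectory which stays in $Y$ at all ranks smaller than $N_\chi(1/\sigma)$ stays there forever. So the estimates below also bound the finite determination index studied in~\cite{AG,GT,OK}.
\end{remark}

\subsection{Tools from Complex Analysis}
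In the rest of this section, $p$ is a stable polynomial with roots $\lambda_1,\dots,\lambda_m$ of modulus at most $\rho=e^{-a}$, where $0<\rho<1$. We put
\[
\tau(p)=\sum_{j=1}^m\frac{1+|\lambda_j|}{1-|\lambda_j|},\qquad b_\lambda(z)=\frac{z-\lambda}{1-\bar\lambda z},\qquad B=\prod_{j=1}^mb_{\lambda_j}.
\]
Let $0<\delta<a$ and $n\in\nn$. For $|z|=1$, and with $s=\delta+iy$, we define
\begin{equation}\label{eq:phi}
G_s(z)=\frac{B(z)}{B(e^{-s}z)},\qquad
\phi(z)=\int_\rr e^{-sn}z^nG_s(z)\,\frac{\delta\,dy}{\pi|s|^2},\qquad
\Lambda_p(\delta)=\prod_{j=1}^m\frac{e^\delta-|\lambda_j|}{1-e^\delta|\lambda_j|}.
\end{equation}

\begin{lemma}\label{lem:phi}
The following statements hold.
\begin{enumerate}
\item The function $\phi$ extends analytically to the closed unit disc, and $z^n-\phi$ vanishes at the roots of $p$, with multiplicities. Moreover $|\phi|\le e^{-\delta n}\Lambda_p(\delta)$ on the disc.
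\item With $\eta=\delta/a$, we have $\ln\Lambda_p(\delta)\le\delta\,\tau(p)+\dfrac{2m\eta^3}{3(1-\eta^2)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
({\itshape1}) Expand $w^n/B(w)=\sum_{k\le n}F_kw^k$ in $|w|>\rho$. Since $\int_\rr e^{-iky}\frac{\delta\,dy}{\pi|s|^2}=e^{-\delta|k|}$, we get
\[
\phi(z)=B(z)\sum_{k\le n}F_ke^{-\delta(k+|k|)}z^k=z^n-B(z)\sum_{k=1}^n(1-e^{-2\delta k})F_kz^k .
\]
This proves the first assertion. The standard inequality $|b_\lambda(w)|\ge\frac{|w|-|\lambda|}{1-|\lambda||w|}$ for $|w|<1$ gives $|G_s|\le\Lambda_p(\delta)$. The bound on $\phi$ follows from~\eqref{eq:phi} and the maximum principle.

({\itshape2}) A zero root contributes $\delta$ to $\ln\Lambda_p(\delta)$. A root of modulus $r=e^{-a'}$, with $a'\ge a$, contributes
\[
\frac12\int_{-\delta}^\delta\coth\frac{a'+t}2\,dt\le\delta\coth\frac{a'}2+2\Big(\operatorname{artanh}\frac\delta{a'}-\frac\delta{a'}\Big).
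\]
Here we integrated $2/(a'+t)$ exactly, and applied Jensen's inequality to the Langevin function $\coth x-1/x$, which is concave for $x>0$. Finally, $\coth(a'/2)=\frac{1+r}{1-r}$, and the last term is at most $2(\operatorname{artanh}\eta-\eta)\le\frac{2\eta^3}{3(1-\eta^2)}$.
\end{proof}

The next lemma controls $\norm\phi_W$ with a constant that depends neither on $m$ nor on the arguments of the roots. It is proved in the Appendix.

\begin{lemma}\label{lem:wiener}
There is an absolute constant $C_0\ge1$ with the following property. If $a\ge1/m$ and $\delta=\zeta(1-\rho)$ with $\frac14m^{-1/3}\le\zeta\le\frac14$, then
\[
\norm\phi_W\le C_0\,e^{-\delta n}\Big(\frac{e^\delta-\rho}{1-\rho e^\delta}\Big)^m .
\]
\end{lemma}

\subsection{The Rank Formula}
\begin{theorem}\label{th:formula}
Let $p$ be stable of degree $m$, with roots of modulus at most $\rho\in(0,1)$. Let $0<\theta\le1$.
\begin{enumerate}
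\item With $L=\ln\big((1+\pi m)/\theta\big)$,
\begin{equation}\label{eq:formula}
N_p(\theta)\le\left\lfloor\tau(p)+\frac{L+(9mL^2/2)^{1/3}}{\ln(1/\rho)}\right\rfloor+1 .
\end{equation}
\item With $\ell=\ln(e/\theta)$ and an absolute constant $C$,
\begin{equation}\label{eq:sharp}
N_p(\theta)\le m\,\frac{1+\rho}{1-\rho}+C\,\frac{m^{1/3}\ell^{2/3}+\ell}{1-\rho}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
({\itshape1}) We recall Schur's algorithm. If $\varphi$ is analytic in the disc and $|\varphi|\le1$, there is a Blaschke product $B_1$ of degree at most $m$ that agrees with $\varphi$ at $\lambda_1,\dots,\lambda_m$, with multiplicities. Indeed, this is trivial if $m=0$ or if $\varphi$ is a unimodular constant. Otherwise $\varphi=\vartheta\circ(b_{\lambda_1}\varphi_1)$, where $\vartheta$ is an automorphism of the disc and $|\varphi_1|\le1$. One then replaces $\varphi_1$ by the Blaschke product given by induction for $\lambda_2,\dots,\lambda_m$.

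Hardy's inequality~\cite[\S3.6]{Duren} states that $\sum_k|h_k|/(k+1)\le\pi\norm h_{H^1}$ for $h=\sum_kh_kz^k$. Since $\norm{B_1'}_{H^1}=\deg B_1$, it gives $\norm{B_1}_W\le1+\pi m$.

Apply this to $\varphi=\phi/\varepsilon$, where $\varepsilon=e^{-\delta n}\Lambda_p(\delta)$. Proposition~\ref{prop:dual}({\itshape3}), used with $\varepsilon B_1$, shows that $\Gamma_p(n)<\theta$ whenever $(1+\pi m)\varepsilon<\theta$, that is, whenever $n>(\ln\Lambda_p(\delta)+L)/\delta$. Choose $\delta=\eta a$ with $\eta^2=x/(1+x)$ and $x=(3L/(4m))^{2/3}$. By Lemma~\ref{lem:phi},
\[
\frac{\ln\Lambda_p(\delta)+L}\delta\le\tau(p)+\frac1a\Big(\frac{2mx}3+L+\frac L{\sqrt x}\Big)=\tau(p)+\frac{L+(9mL^2/2)^{1/3}}a .
\]

({\itshape2}) Put $E=m^{1/3}\ell^{2/3}+\ell$. Suppose first that $a\ge1/m$. Since $\ell\ge1$, Lemma~\ref{lem:wiener} applies with $\zeta=\frac14\min\{1,(\ell/m)^{1/3}\}$. As $a\ge1-\rho$, we have $\delta/a\le\zeta$. Lemma~\ref{lem:phi}({\itshape2}), applied to $(z-\rho)^m$, then gives
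\[
\ln\norm\phi_W\le\ln C_0-\delta n+\delta m\frac{1+\rho}{1-\rho}+m\zeta^3 .
\]
By Proposition~\ref{prop:dual}({\itshape3}),
\[
N_p(\theta)\le m\frac{1+\rho}{1-\rho}+\frac{m\zeta^3+\ln(C_0/\theta)}{\zeta(1-\rho)}+1 .
\]
Here $m\zeta^3\le\ell$ and $\ell/\zeta\le4E$. This proves~\eqref{eq:sharp} with an absolute constant $C_1$.

Suppose now that $a<1/m$. Let $h=\lceil1/(ma)\rceil$, so that $1/m\le ha\le2/m$, and let $p_h=\prod_j(z-\lambda_j^h)$. Since $p(z)$ divides $p_h(z^h)$, we have $N_p(\theta)\le hN_{p_h}(\theta)$. The first case applies to $p_h$. Using $\coth x\le1+1/x$, and $1-e^{-x}\ge x/3$ on $[0,2]$, we obtain
\[
N_p(\theta)\le hm\coth\frac{ha}2+\frac{C_1hE}{1-e^{-ha}}\le\frac{2m}a+\frac{2+3C_1E}a .
\]
It remains to note that $2/a\le\coth(a/2)=\frac{1+\rho}{1-\rho}$ and $a\ge1-\rho$.
\end{proof}

Taking $(p,\theta)=(\psi,\nu_k/M)$ or $(\chi,\nu_k/M_g)$ in~\eqref{eq:formula} gives closed formulas that can replace $\klyap$. They involve only the moduli of the eigenvalues and one ratio.

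\section{On the Sharpness of the Formula}\label{sec:sharp}
\subsection{A Sequence with a Late Maximum}
\begin{proposition}\label{prop:lower}
There is an absolute constant $C'$ with the following property. For all $m\ge1$ and $\rho\in(0,1)$, there is a nonzero $u\in\sol_{(z-\rho)^m}$ such that every maximizer of $k\mapsto|u_k|$ is at least
\[
m\,\frac{1+\rho}{1-\rho}-C'\,\frac{m^{1/3}}{1-\rho}.
\]
\end{proposition}
\begin{proof}
We may assume $m\ge9$, since otherwise the bound is negative for $C'\ge16$. Put $\tau=m\frac{1+\rho}{1-\rho}$, $n=\lceil m^{1/3}\rceil$ and $\Delta=n/(1-\rho)$. Norms are taken in $L^2$ of the unit circle with normalized measure. The map
\[
(\mathcal U\alpha)(z)=\frac{\sqrt{1-\rho^2}}{1-\rho z}\,\alpha(w),\qquad w=b_\rho(z),
\]
is an isometry, because $|b_\rho'(z)|=(1-\rho^2)/|1-\rho z|^2$. From $z=(w+\rho)/(1+\rho w)$ we compute, for $U=\mathcal U\alpha$,
\begin{align*}
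zU'-\tau U&=\mathcal U\Big[\frac{1+\rho}{1-\rho}(w\alpha'-m\alpha)+\frac{\rho}{1-\rho^2}\big((1-w)^2\alpha'+(w+\rho)\alpha\big)\Big],\\
(1-z)U&=(1-\rho)\,\mathcal U\Big[\frac{1-w}{1+\rho w}\,\alpha\Big].
\end{align*}

Let $D=1+w+\dots+w^{n-1}$ and $\alpha=c\,w^{m-3n+1}(1+w)D^3$, with $c>0$ chosen so that $\norm\alpha=1$. The polynomial $(1+w)D^3$ has fewer than $3n$ coefficients, and their sum is $2n^3$. So $c\le n^{-5/2}$ by the Cauchy--Schwarz inequality. Since $\alpha$ is a polynomial of degree $m-1$, the product $(1-\rho z)^mU$ is a polynomial of degree less than $m$. Hence the Taylor coefficients of $U$ form a sequence $u\in\sol_{(z-\rho)^m}$, with $\sum_ku_k^2=1$.

The exponents in $\alpha$ lie between $m-3n$ and $m$, so $\norm{w\alpha'-m\alpha}\le3n$. From $(1-w)D=1-w^n$ we get $\norm{(1-w)^2\alpha}\le8c\norm D\le8n^{-2}$. Therefore $\norm{(1-w)^2\alpha'}\le8mn^{-2}+12n\le20n$. We also have $\norm{(1-w)D^3}\le2n^{3/2}$, and $|1+w|\le2|1+\rho w|$ on the circle. With $u_{-1}=0$, the two identities above give
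\[
\sum_k(k-\tau)^2u_k^2\le(28\Delta)^2,\qquad\sum_k(u_k-u_{k-1})^2\le(4/\Delta)^2 .
\]

By the first inequality, the ranks with $|k-\tau|\le56\Delta$ carry at least $3/4$ of $\sum_ku_k^2$. There are at most $113\Delta$ such ranks, so $\norm u_\infty^2>1/(151\Delta)$. On the other hand, if $k\le\tau-K\Delta$ with $K>0$, then $\sum_{j\le k}u_j^2\le(28/K)^2$, and
\[
u_k^2=\sum_{j\le k}(u_j-u_{j-1})(u_j+u_{j-1})\le\frac4\Delta\cdot\frac{56}K .
\]
For $K=40000$ this is less than $1/(151\Delta)$. So every maximizer exceeds $\tau-K\Delta$, and $\Delta\le2m^{1/3}/(1-\rho)$.
\end{proof}

\subsection{The Worst-Case Rank of a Maximizer}
\begin{theorem}\label{th:worst}
Let $d\ge1$ and $\rho\in(0,1)$. Consider the instances of dimension $d$ with $\rho(A)\le\rho$ and $\nuopt>0$.
\begin{enumerate}
\item Among those with $Q\succeq0$, and with $q=0$ or $\xin=-\xin$, the largest value of $\kopt$ is
\[
d\,\frac{1+\rho}{1-\rho}+O\Big(\frac{d^{1/3}}{1-\rho}\Big).
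\]
The implied constant is absolute. The largest value of $\kconv(\kopt,f)$ satisfies the same estimate.
\item Let $0<\theta\le1$. Among those with $\nuopt\ge\theta M$, the largest value of $\kopt$ is
\[
\frac{d^2}2\,\frac{1+\rho^2}{1-\rho^2}+O\Big(\frac d{1-\rho}\Big).
\]
The implied constant depends only on $\theta$. The largest value of $\kquad(\kopt)$ satisfies the same estimate.
\end{enumerate}
\end{theorem}
\begin{proof}
({\itshape1}) Here $M_f=\nuopt$. So $\kopt<\kconv(\kopt,f)=N_\chi(1)$, and~\eqref{eq:sharp} gives the upper bound. For the lower bound, take $u$ from Proposition~\ref{prop:lower} with $m=d$. Let $A$ be the companion matrix of $(z-\rho)^d$, which maps $(u_k,\dots,u_{k+d-1})$ to $(u_{k+1},\dots,u_{k+d})$. With $x=(u_0,\dots,u_{d-1})$, $\xin=[-x,x]$ and $f(y)=y_1^2$, we have $\nu_k=u_k^2$.

({\itshape2}) We have $\kopt<\kquad(\kopt)\le N_\psi(\theta)$. Put $m=d(d+1)/2$. Since $\psi$ divides the characteristic polynomial of $T$,
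\[
\deg\psi\le2d^2,\qquad\tau(\psi)\le m\,\frac{1+\rho^2}{1-\rho^2}+d\,\frac{1+\rho}{1-\rho}.
\]
The upper bound follows from~\eqref{eq:formula}, because $d^{2/3}(\ln2d)^{2/3}=O(d)$ and $\ln(1/\rho)\ge1-\rho$.

For the lower bound, take $u\in\sol_{(z-\rho^2)^m}$ from Proposition~\ref{prop:lower}, and let $n$ be the smallest maximizer of $|u_k|$. It suffices to build an instance with $\nuopt=M$ and $\kopt\ge n$. For $\varepsilon>0$, let $A=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_i=\rho\exp(-2^i\varepsilon)$. The $m$ products $\lambda_i\lambda_j$, $i\le j$, are distinct, and $p_\varepsilon=\prod_{i\le j}(z-\lambda_i\lambda_j)$ tends to $(z-\rho^2)^m$ as $\varepsilon\to0$.

Let $u^\varepsilon\in\sol_{p_\varepsilon}$ have the same first $m$ terms as $u$. Then $u^\varepsilon\to u$ termwise. For small $\varepsilon$ we thus have $|u^\varepsilon_n|>|u^\varepsilon_j|$ for all $j<n$. After a change of sign, we may assume that $\max_ku^\varepsilon_k=\norm{u^\varepsilon}_\infty$. Write $u_k^\varepsilon=\sum_{i\le j}c_{ij}(\lambda_i\lambda_j)^k$. Take $f(y)=\sum_{i\le j}c_{ij}y_iy_j$, $x=(1,\dots,1)$ and $\xin=[-x,x]$. Then $\nu_k=\max\{u_k^\varepsilon,0\}$ and $M=\norm{u^\varepsilon}_\infty$. Hence $\nuopt=M$ and $\kopt\ge n$.
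\end{proof}

\begin{remark}
The dependence on $\theta$ cannot be removed. The sequence $\nu_k=(k-n)\rho^k$ comes from an instance of dimension two with a linear objective and a single initial point. For large $n$ it has $\kopt>n$, $M=n$ and $\nuopt\ge\rho^{n+1}$. So $\kopt\ge(1-o(1))\ln(M/\nuopt)/\ln(1/\rho)$ as $n\to\infty$, and the coefficient of $L$ in~\eqref{eq:formula} is sharp.
\end{remark}

\section{Comparison with the Earlier Ranks}\label{sec:comp}
No bound like that of Theorem~\ref{th:worst}({\itshape2}) holds for the rank of Theorem~\ref{th:old}, however $(P,t)$ is chosen.

\begin{proposition}
Let $A=\operatorname{diag}(\frac12,\frac14,\frac18)$, $x=(1,1,1)$, $\xin=[-x,x]$ and $f(y)=y_2^2+R(y_2^2-y_1y_3)$, with $R>0$. Then $\nuopt=\nu_0=M=1$, and $\kquad(0)$ does not depend on $R$. For every $k$ and every admissible $(P,t)$,
\[
\klyap(k,P,t)>\log_4(R/54^2).
\]
\end{proposition}
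\begin{proof}
We have $f(A^kx)=16^{-k}$, which gives the first assertions. Let $e_2=(0,1,0)$. Since $tP\succeq Q$, we have $t\norm{e_2}_P^2\ge R$. Since $e_2=(-32A^2+20A-2\operatorname{Id})x$ and $\norm A_P<1$, we have $\norm{e_2}_P\le54\norm x_P$. So $t\mu(P)\ge R/54^2$. As $\norm A_P\ge\frac12$, it follows that $H_{P,t}(\norm A_P^j)\ge4^{-j}R/54^2$. For $j=\klyap(k,P,t)$, the left side is less than $\nu_k\le1$.
\end{proof}

The Lyapunov rank can still be the smaller one on a particular instance. It equals $1$ when $q=0$ and $Q$ is itself a Lyapunov matrix~\cite{Adje}, whereas $N_p(\theta)\ge\deg p$.

The Cayley--Hamilton rank of~\cite{OK} also fails to have the optimal order. For symmetric constraints, it is given by the first $n\ge d$ for which the remainder of $z^n$ modulo the characteristic polynomial has $\ell^1$ norm at most one. For $A_\gamma$ this remainder is $n\gamma^{n-1}z-(n-1)\gamma^n$. The condition forces $(n-1)\ln(1/\gamma)\ge\ln n$, and hence $n(1-\gamma)\to\infty$ as $\gamma\to1$. By Example~\ref{ex:rel}, $N_\chi(1)\le\lceil2/(1-\gamma)\rceil$.

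\section{Examples}\label{sec:ex}
Table~\ref{tab} concerns the running example. The Lyapunov ranks are those reported in~\cite{Adje}, where they are optimized over diagonal matrices $P$. The last column comes from Example~\ref{ex:rel}. By Corollary~\ref{cor:convex}, it is valid for every $Q\succeq0$ with $q=0$ and for every initial polytope. It is also known before any quadratic program is solved.

\begin{table}[h!]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$\gamma$&$\kopt$&$\klyap$ at $k=0$&$\klyap$ at $k=\kopt$&bound on $N_\chi(1)$\\
\hline
$e^{-1/20}$&19&98&38&27\\
$0.99$&98&680&198&128\\
$0.999$&998&9457&1998&1279\\
\hline
\end{tabular}
\caption{Stopping ranks for the running example}\label{tab}
\end{table}

The random benchmarks of~\cite{Adje} use a simplex in which the origin has barycentric coordinates $2^{-d},2^{-1},2^{-2},\dots,2^{-d}$. So Corollary~\ref{cor:convex} applies with $\sigma=2^d-1$. For $d=10$ and $\rho\le0.9966$, formula~\eqref{eq:formula} gives a rank below $14000$ for every convex or linear objective. On the least damped linear instances of that dimension, the reported Lyapunov ranks average about $3800$ but reach $210030$.

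\section{Conclusion and Future Works}\label{sec:concl}
We have replaced the Lyapunov stopping rank by ranks that depend on the spectrum and on one ratio. In the worst case they agree to first order with the rank of the maximizer. We have not determined the exact second-order term in Theorem~\ref{th:worst}, and we do not know whether $(z-\rho)^m$ maximizes $N_p(1)$ exactly for given $m$ and $\rho$. Our results also do not decide whether a general instance has a positive term. If none occurs before $N_\psi(\theta)$, then~\eqref{eq:tail} only certifies that $0\le\nuopt\le\theta M$.

\section*{Appendix}
\subsection*{Proof of Lemma~\ref{lem:wiener}}
Put $\Lambda=\big(\frac{e^\delta-\rho}{1-\rho e^\delta}\big)^m$ and $\tau=m\frac{1+\rho}{1-\rho}$. We show that, for an absolute constant $C_2$,
\begin{equation}\label{eq:goal}
\norm{G_s}_W\le C_2\,\Lambda\,(|s|/\delta)^{1/2}.
\end{equation}
The lemma then follows from~\eqref{eq:phi}, because $\int_\rr(1+y^2)^{-3/4}dy<\infty$.

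\paragraph{Modulus and derivative of $G_s$.}
For $k\ge1$ and $t\in\rr$, let
\[
\beta_k(t)=\frac{e^{ikt}}{m\rho^k}\sum_{j=1}^m\bar\lambda_j^{\,k},\qquad
\omega_k=\frac{2m\rho^k\sinh k\delta}k,\qquad
\Psi(t)=\sum_{k\ge1}\omega_k\big(1-\operatorname{Re}\beta_k(t)\big),\qquad
S=\sum_{k\ge1}k^2\omega_k .
\]
Since $|\beta_k|\le1$, we have
\begin{equation}\label{eq:beta}
\sum_k\omega_k|1-\beta_k(t)|^2\le2\Psi(t).
\end{equation}
Write $G(t)=G_s(e^{i(t+y)})$, which has the same Wiener norm as $G_s$. Expanding the logarithm of $b_\lambda(w)=w(1-\lambda/w)/(1-\bar\lambda w)$ gives
\[
G(t)=\exp\Big(ms+m\sum_{k\ge1}\frac{\rho^k}k\Big[(e^{iky}-e^{-k\delta})\beta_k(t)+(e^{k\delta}-e^{-iky})\overline{\beta_k(t)}\Big]\Big).
\]
The real part of the exponent is $m\delta+\sum_k\omega_k\operatorname{Re}\beta_k$, and $m\delta+\sum_k\omega_k=\ln\Lambda$. Hence $|G|=\Lambda e^{-\Psi}$. Moreover,
\[
-i\,G'/G=m\sum_{k\ge1}\rho^k\Big[(e^{iky}-e^{-k\delta})\beta_k-(e^{k\delta}-e^{-iky})\bar\beta_k\Big].
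\]
Replacing every $\beta_k$ by $1$ turns the right side into the real number $\xi=2m\sum_k\rho^k(\cos ky-\cosh k\delta)$. Integrating $se^{\pm sr}$ over $0\le r\le k$ gives $|1-e^{-ks}|+|e^{ks}-1|\le2(|s|/\delta)\sinh k\delta$. By the Cauchy--Schwarz inequality and~\eqref{eq:beta},
\[
|-i\,G'/G-\xi|\le\frac{|s|}\delta\sum_kk\,\omega_k|1-\beta_k|\le R\sqrt{2\Psi},\qquad\text{where }R=\frac{|s|}\delta\sqrt S .
\]

\paragraph{From $L^2$ norms to the Wiener norm.}
We use the classical argument of Carlson and Beurling. Let $(g_k)_{k\in\mathbb Z}$ be the Fourier coefficients of $G/\Lambda$, and let $J=\frac1{2\pi}\int_{-\pi}^\pi e^{-\Psi}dt\le1$. Parseval's identity and the inequality $2\Psi e^{-\Psi}\le1$ give
\[
\sum_k|g_k|^2\le J,\qquad\sum_k(k-\xi)^2|g_k|^2\le R^2J .
\]
Also $\sum_{k\in\mathbb Z}(1+(k-\xi)^2/R^2)^{-1}\le1+\pi R$. By the Cauchy--Schwarz inequality,
\[
\Big(\sum_k|g_k|\Big)^2\le2J(1+\pi R)\le2\big(1+\pi J\sqrt S\big)\frac{|s|}\delta .
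\]
So~\eqref{eq:goal} follows once $J\sqrt S$ is bounded by an absolute constant.

\paragraph{The bound on $J\sqrt S$.}
Let $t_0$ minimize $\Psi$. Since $\beta_k(t_0+t)=e^{ikt}\beta_k(t_0)$, we have $|1-e^{ikt}|\le|1-\beta_k(t_0+t)|+|1-\beta_k(t_0)|$. By~\eqref{eq:beta},
\[
\sum_k\omega_k|1-e^{ikt}|^2\le4\Psi(t_0+t)+4\Psi(t_0)\le8\Psi(t_0+t).
\]
Put $Z=4\rho\sin^2(t/2)/(1-\rho)^2$ and $\kappa=\delta\tau\rho/(1-\rho)^2$. Using $\omega_k\ge2m\delta\rho^k$ and summing the Poisson kernel, we get, for $|t|\le\pi$,
\[
\Psi(t_0+t)\ge\frac{m\delta}2\sum_{k\ge1}\rho^k(1-\cos kt)=\frac{\delta\tau}4\,\frac Z{1+Z}\ge\min\Big\{\frac{\delta\tau}8,\frac{\kappa t^2}{2\pi^2}\Big\}.
\]
Therefore $J\le e^{-\delta\tau/8}+\sqrt{\pi/(2\kappa)}$.

Since $\delta\le(1-\rho)/4$, we have $e^\delta\le2$ and $1-\rho e^\delta\ge(1-\rho)/2$. With $\sinh r\le re^r$, this gives
\[
S\le2m\delta\sum_{k\ge1}k^2(\rho e^\delta)^k\le\frac{4m\delta\rho e^\delta}{(1-\rho e^\delta)^3}\le64\kappa .
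\]
Finally, $\delta\tau=\zeta m(1+\rho)$ lies between $m^{2/3}/4$ and $m/2$. The hypothesis $a\ge1/m$ gives $1-\rho\ge1/(2m)$, and so $\kappa\le2m^3$. We conclude that
\[
J\sqrt S\le8\sqrt{2m^3}\,e^{-m^{2/3}/32}+8\sqrt{\pi/2},
\]
which is bounded independently of $m$. \qed

\end{document}
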